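\documentclass[superscriptaddress]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Dsh}{D_{Sh}}
\newcommand{\mZ}{\langle Z\rangle}

\begin{document}

\title{An elementary derivation of the capacity of the Parity Source Coder
at large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Parity Source Coder approximates a binary string by random parities of
$K$ bits of a shorter string. For a memoryless unbiased source, a fixed rate
in $(0,1)$ and optimal encoding, we give a short proof that its distortion
approaches the Shannon limit exponentially fast as $K$ grows. The same method
shows that the gap is $aK^{-1/2}e^{-K\Delta}(1+b/K+\Oh(K^{-2}))$, with
explicit constants. This establishes the limit and the exponent predicted by
Ciliberti and M\'ezard, and corrects their prefactor, which is too large by a
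factor $K\Delta$.
\end{abstract}

\maketitle

\section{Introduction}

The Parity Source Coder (PSC) is a lossy compressor built on a low-density
generator matrix~\cite{murayamaokada,cimeze}. Ciliberti and
M\'ezard~\cite{cm} used the heuristic cavity method to compute its distortion
when the checks are large. We obtain this distortion here by a rigorous
counting argument.

There are $N$ boolean variables and $M=\alpha N$ checks, the rate
$R=1/\alpha\in(0,1)$ being fixed. Each check has $K$ {\em slots}, and every
slot is filled with a variable chosen uniformly and independently. A word
$y\in\{0,1\}^N$ is decoded into the word $Ay\in\{0,1\}^M$ whose $j$-th bit is
the sum mod $2$ of the variables in the slots of check $j$. The source $x$ is
uniform on $\{0,1\}^M$, and the encoder picks the best $y$. The {\em
distortion} of the graph $A$ is therefore
\begin{equation}
  D=\frac1M\Big\langle \min_y|x+Ay|\Big\rangle\ ,
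\end{equation}
where $|\cdot|$ is the Hamming weight and $\langle\cdot\rangle$ is the average
over $x$. Averages over the graph are denoted by $\E$. (Rounding $M$, or
forbidding repetitions within a check, concerns on average a bounded number
of checks and has no effect as $N\to\infty$.)

Let $H(d)=-d\log d-(1-d)\log(1-d)$, with natural logarithms. The Shannon
distortion~\cite{coverthomas} is the solution $\Dsh\in(0,1/2)$ of
$\alpha\,[\log2-H(\Dsh)]=\log2$. We set
\begin{equation}
  z=\frac12\log\frac{1-\Dsh}{\Dsh}\ ,\qquad
  B=2\sqrt{\Dsh(1-\Dsh)}=\frac1{\cosh z}\ ,\qquad
  \Delta=\alpha(1-B)\ .
\end{equation}
The prediction of~\cite{cm} is that $D\to\Dsh$ at large $K$, with a gap
asymptotically proportional to $\sqrt K\,e^{-K\Delta}$.

The closest rigorous work is that of Martinian and Wainwright~\cite{mw}, who
bounded the rate-distortion function of the PSC from above by a second moment
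computation followed by a concentration inequality. Their bound is a nested
variational formula, which they evaluate numerically for small $K$. Dimakis,
Wainwright and Ramchandran~\cite{dwr} and Kudekar and Urbanke~\cite{ku} proved
that the gap is positive at finite $K$. The explicit lower bound of~\cite{dwr}
is of order $e^{-K\alpha(1-\Dsh)}$, far below the predicted gap. For even $K$,
the M\'ezard--Parisi formula for the free energy of the corresponding spin
glass has recently been proved~\cite{openai,panchenko}. It is an infimum over
hierarchies of arbitrary depth, and we shall not need it. We know of no
earlier proof that the exponent of the gap is $\Delta$.

In this note we prove the following.

\medskip
\noindent{\bf Theorem.} {\em Fix $\alpha>1$. For every sufficiently large $K$,
even or odd, with probability tending to one as $N\to\infty$,
\begin{equation}
  D=\Dsh+\frac{a}{\sqrt K}\,e^{-K\Delta}
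  \left(1+\frac bK+\Oh\Big(\frac1{K^2}\Big)\right),\qquad
  a=\frac{\sqrt{\cosh z}\,\tanh z}{4z\Delta\sqrt{2\pi\alpha}}\ ,\quad
  b=\frac{\cosh z}{8\alpha}-\frac1{2\Delta}\ ,
  \label{eq:main}
\end{equation}
where the implied constant depends only on $\alpha$. The exponent $\Delta$
decreases from $1$ to $\log2$ as $\alpha$ goes from $1$ to $\infty$.}
\medskip

Since $0\le D\le1$, eq.~(\ref{eq:main}) also holds for $\E D$ at large $N$.
The limit and the exponent are those of~\cite{cm}, but the leading correction
stated there is $K\Delta$ times ours. That formula is thus incorrect as
printed, and (\ref{eq:main}) replaces it with the same relative precision.

The proof of exponential convergence, which already excludes a prefactor
$\sqrt K$, is complete at the end of Section~\ref{sec:shannon}. It follows the
second moment strategy of~\cite{mw}, but two one-line inequalities take the
place of the large deviation analysis of pairs of codewords. The exact
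prefactor is obtained in Section~\ref{sec:corrections} by applying the same
inequalities to a smaller set of error patterns.

Several of the ingredients are familiar. The combination of a second moment
with concentration goes back to Frieze~\cite{frieze}. Counting only locally
optimal configurations~\cite{db,kkks}, treating the variables of low degree
separately~\cite{dm,merize} and conditioning on the degrees~\cite{cop} are
standard devices in random satisfiability. That repetition codes should
govern the gap was suggested in~\cite{ku}, in terms of their conditional
entropy. The quantity which appears below is their error probability.

\section{Covering inequalities}
\label{sec:covering}

In this section the graph is arbitrary. We call $u=x+Ay$ an {\em error
pattern}, and we write $P_d$ for the law of independent bits equal to $1$ with
probability $d$.

To bound $D$ from below, take any set $\Gamma\subseteq\{0,1\}^M$ which
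contains an optimal error pattern of every $x$. The definitions of $\Dsh$ and
$z$ give $P_{\Dsh}(u)=2^{N-M}e^{-2z(|u|-M\Dsh)}$. By Jensen's inequality, and
because $x+Ay$ is uniform for each $y$,
\begin{equation}
  e^{-2zM(D-\Dsh)}\le
  \Big\langle\sum_{y:\,x+Ay\in\Gamma}e^{-2z(|x+Ay|-M\Dsh)}\Big\rangle
  =P_{\Dsh}(\Gamma)\ .
  \label{eq:lower}
\end{equation}

To bound $D$ from above, take any non-empty set $\Omega$ of patterns of the
same weight $w$, and let $Z(x)$ count the words $y$ with $x+Ay\in\Omega$. Then
\begin{equation}
  \mZ=2^{N-M}|\Omega|\ ,\qquad
  Q\equiv\frac{\langle Z^2\rangle}{\mZ^2}=\sum_y\frac{\omega(Ay)}{\mZ}\ ,
  \qquad\text{where}\quad
  \omega(v)\equiv\frac{|\Omega\cap(\Omega+v)|}{|\Omega|}\ .
\end{equation}
By the Cauchy--Schwarz inequality, a fraction at least $1/Q$ of the sources
have $Z(x)>0$, and hence $\min_y|x+Ay|\le w$. On the other hand, a function of
$M$ independent bits which changes by at most one when a bit is flipped lies
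$s$ or more below its mean with probability at most
$e^{-2s^2/M}$~\cite{mcdiarmid}. Comparing the two statements, we get
\begin{equation}
  D\le\frac wM+\sqrt{\frac{\log Q}{2M}}\ .
  \label{eq:upper}
\end{equation}

We shall estimate $Q$ with two bounds on $\omega$. First, let $\Omega$ be
fixed and let $v$ have independent bits, with biases $r_j=|\E(-1)^{v_j}|$. No
value of $v$ has probability above $2^{-M}\prod_j(1+r_j)$, and
$\sum_v\omega(v)=|\Omega|$, so
\begin{equation}
  \frac{\E\,\omega(v)}{\mZ}\le2^{-N}\exp\Big(\sum_jr_j\Big)\ .
  \label{eq:far}
\end{equation}
Second, let $\mu$ be a probability law which is constant and positive on
$\Omega$. Then
\begin{equation}
  \omega(v)\le\frac{F(v)}{\mu(\Omega)}\ ,\qquad
  F(v)\equiv\sum_u\sqrt{\mu(u)\mu(u+v)}\ ,
  \label{eq:near}
\end{equation}
as one sees by keeping only the terms $u\in\Omega\cap(\Omega+v)$. Here $F$ is
the Bhattacharyya coefficient of coding theory. It factorizes over independent
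blocks of bits, and for $\mu=P_d$ it equals $B_d^{|v|}$, with
$B_d\equiv2\sqrt{d(1-d)}$.

\section{The Shannon bound}
\label{sec:shannon}

From now on $K$ is large in terms of $\alpha$. The constants in $\Oh(\cdot)$,
and a constant $c>0$ whose value may change from line to line, depend only on
$\alpha$. The symbol $o(\cdot)$ and the words ``with high probability'' refer
to $N\to\infty$ at fixed $K$. We put
\begin{equation}
  \lambda=K\alpha\ ,\qquad \beta=B+\frac1K\ ,\qquad
  \xi=e^{-\lambda(1-\beta)}=e^\alpha e^{-K\Delta}\ .
\end{equation}
Since $H'(\Dsh)=2z$, Stirling's formula gives, for small $\gamma$,
\begin{equation}
  \frac wM=\Dsh+\frac{\gamma}{2\alpha z}+o(1)\quad\Longrightarrow\quad
  2^{N-M}\binom Mw=\exp\big\{N\big(\gamma+\Oh(\gamma^2)\big)+o(N)\big\}\ .
  \label{eq:sphere}
\end{equation}

Choose such a $w$ with $\gamma=2\xi$, and let $\Omega$ consist of all the
patterns of weight $w$. We split the sum defining $Q$ according to whether $y$
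belongs to
\begin{equation*}
  \mathcal N=\big\{y:\ \min(|y|,N-|y|)\le N/\sqrt K\big\}\ .
\end{equation*}
For a given $y$ the bits of $Ay$ are independent, and each equals $1$ with
probability $(1-q^K)/2$, where $q=1-2|y|/N$.

\emph{Words outside $\mathcal N$.} If $q(y)=\sum_i\kappa_i(-1)^{y_i}$ is any
linear form with $\sum_i\kappa_i^2\le4/N$, then
\begin{equation}
  2^{-N}\sum_{y:\,|q(y)|\le1-1/(2\sqrt K)}e^{M|q(y)|^{K/2}}
  \le2^{-N}\sum_ye^{Nq(y)^2/16}\le3\ .
  \label{eq:gauss}
\end{equation}
The first inequality holds because $\alpha|q|^{K/2-2}\le1/16$ in the range of
the sum. The second follows by integrating Hoeffding's bound
$\text{prob}(|q|\ge s)\le2e^{-Ns^2/8}$ for uniform $y$~\cite{mcdiarmid}. We
take $\kappa_i=1/N$ and use (\ref{eq:far}) with $r_j=|q|^K$: the words outside
$\mathcal N$ contribute at most $3$ to $\E Q$.

\emph{Words in $\mathcal N$.} We use (\ref{eq:near}) with $\mu=P_{w/M}$. Since
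$w$ is the most likely weight under $\mu$ and $B_{w/M}\le\beta$, we have
$\omega(v)\le(M+1)\beta^{|v|}$. We claim that
\begin{equation}
  \E\sum_{y\in\mathcal N}\beta^{|Ay|}
  \le\exp\big\{N\xi\big(1+\Oh(K^{-4})\big)+o(N)\big\}\ .
  \label{eq:small}
\end{equation}
Indeed, at most $2(e/t)^{tN}$ words have $\min(|y|,N-|y|)=tN$, and each has
$\E\beta^{|Ay|}=[1-(1-\beta)(1-q^K)/2]^M$ with $|q|=1-2t$. Their total
contribution is at most $2$ for $t=0$, and otherwise at most
\begin{equation*}
  2\exp\Big\{Nt\Big[\log\frac et-\alpha(1-\beta)g(t)\Big]\Big\}\ ,\qquad
  g(t)\equiv\frac{1-(1-2t)^K}{2t}=\sum_{k=0}^{K-1}(1-2t)^k\ .
\end{equation*}
For $K^{-6}\le t\le K^{-1/2}$ the bracket is negative, because
$g(t)\ge g(K^{-1/2})\ge\sqrt K/3$ while $\log(e/t)\le1+6\log K$. For
$t\le K^{-6}$ we have $g(t)\ge K-K^2t\ge K-K^{-4}$, and the identity
$\max_tt\,[\log(e/t)-s]=e^{-s}$ bounds the exponent by
$N\xi e^{\alpha K^{-4}}$. There are at most $N$ values of $t$, so
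(\ref{eq:small}) follows.

By (\ref{eq:sphere}), $\mZ=\exp\{N(2\xi+\Oh(\xi^2))+o(N)\}$, so the words in
$\mathcal N$ contribute $o(1)$ to $\E Q$. Thus $\E Q\le3+o(1)$, and $Q\le N$
with high probability. Eq.~(\ref{eq:upper}), together with
eq.~(\ref{eq:lower}) for $\Gamma=\{0,1\}^M$, now gives with high probability
\begin{equation}
  \Dsh\le D\le\Dsh+\frac{e^\alpha}{\alpha z}\,e^{-K\Delta}+o(1)\ .
\end{equation}
The PSC therefore reaches the Shannon bound at large $K$, with a gap
$\Oh(e^{-K\Delta})$.

To locate $\Delta$, put $\theta=1-2\Dsh$, which decreases from $1$ to $0$ as
$\alpha$ goes from $1$ to $\infty$. Then
\begin{equation*}
  \frac{\Delta}{\log2}=\frac{1-\sqrt{1-\theta^2}}{\log2-H\big((1-\theta)/2\big)}
  =\frac{\sum_{n\ge1}4^{-n}\binom{2n}{n}\,\theta^{2n}/(2n-1)}
        {\sum_{n\ge1}(2n)^{-1}\,\theta^{2n}/(2n-1)}\ .
\end{equation*}
The ratio $2n\,4^{-n}\binom{2n}n$ of the coefficients increases with $n$.
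Hence the quotient increases with $\theta$, from $1$ at $\theta=0$ to
$1/\log2$ at $\theta=1$. This proves the last assertion of the theorem.

\section{Corrections}
\label{sec:corrections}

An optimal encoding never violates more than half of the checks on which a
given variable acts, since flipping that variable would improve it. We now
show that this restriction accounts for the whole gap, to the precision of
(\ref{eq:main}).

Call a word of $p\ge1$ bits {\em stable} if its weight is less than $p/2$, or
if its weight is $p/2$ and its first bit is $0$. Of a word $u$ and its
complement $\bar u$, exactly one is stable. For $d<1/2$, the $P_d$-probability
of being unstable is
\begin{equation*}
  \eps_p(d)=\frac12\sum_{u\in\{0,1\}^p}\min\{P_d(u),P_d(\bar u)\}\le B_d^p\ .
\end{equation*}
This is the error probability of a repetition code of length $p$. We set
$\eps_0=1/2$ and $\eps=\sum_pf_\lambda(p)\,\eps_p(\Dsh)$, where $f_\lambda$ is
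the Poisson law of mean $\lambda$. We are going to prove that, with high
probability,
\begin{equation}
  D=\Dsh+\frac{\eps+\Oh(\xi K^{-3})}{2\alpha z}\ .
  \label{eq:gap}
\end{equation}

\emph{The variables which matter.} Let $p_i$ be the degree of variable $i$,
that is, the number of slots it fills. Call $i$ {\em regular} if
$|p_i-\lambda|<\lambda(1-B)/2$ and {\em rare} otherwise, and use the same
names for its slots. Let $W=[\lambda B/2,\lambda(1+B)/2]$. Let $S$ be the set
of variables with $p_i\in W$ (these are rare) all of whose checks contain
exactly one rare slot. The $p_i$ checks of a variable $i\in S$ form its {\em
star}. The stars are disjoint, and flipping $y_i$ complements $Ay$ on the star
of $i$ and nowhere else.

We use the standard local law of large numbers for sparse random
graphs~\cite{mm}: the frequency of any neighborhood of bounded depth converges
in probability to its probability in the Poisson tree. In this tree a root
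variable has a Poisson$(\lambda)$ degree, and the variables reached through a
check have independent degrees $1+\text{Poisson}(\lambda)$. Each of these
variables is rare with probability at most $e^{-cK}$. By union bounds in the
tree, the following event $\mathcal G$ has high probability:
\begin{enumerate}
\item At most $e^{-cK}N$ variables are rare.
\item At most $e^{-cK^2}M$ checks have more than $K/2$ rare slots.
\item For each integer $p\in W$, the set $S$ contains
  $Nf_\lambda(p)(1+\Oh(e^{-cK}))$ variables of degree $p$.
\end{enumerate}
We work on $\mathcal G$, and we let $\Gamma$ be the set of patterns which are
stable on every star.

Notice that $f_\lambda(p)\beta^p=\xi f_{\lambda\beta}(p)$, that
$f_{\lambda\beta}$ has mass $\Oh(e^{-cK})$ outside $W$, and that
$\beta^p\le e^{-cK}$ on $W$. Moreover, if $|d-\Dsh|\le K^{-5}$, then
$B_d\le\beta(1-1/(2K))$, so that $\eps_p(d)\le\beta^p$. For such $d$ and
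$p\in W$, a term by term comparison gives
$\eps_p(d)=\eps_p(\Dsh)(1+\Oh(K^{-4}))$. Property~3 therefore yields
\begin{eqnarray}
  \sum_{i\in S}\log(1+\beta^{p_i})&=&N\xi\big(1+\Oh(e^{-cK})\big)\ ,
  \label{eq:stars}\\
  -\log P_d(\Gamma)=-\sum_{i\in S}\log\big(1-\eps_{p_i}(d)\big)
  &=&N\big(\eps+\Oh(\xi K^{-4})\big)
  \qquad\text{for }|d-\Dsh|\le K^{-5}\ .
  \label{eq:gamma}
\end{eqnarray}
Any optimal pattern can be brought into $\Gamma$, at no cost, by flipping
variables of $S$. Hence (\ref{eq:lower}) and (\ref{eq:gamma}) prove the lower
bound in (\ref{eq:gap}).

\emph{The choice of $\Omega$.} For the upper bound let
$\gamma=\eps+\xi K^{-3}$ and $D_1=\Dsh+\gamma/(2\alpha z)$, and note that
$\gamma\le2\xi$. Consider the law $\mu=P_d(\,\cdot\,|\Gamma)$. Under $\mu$ the
stars and the remaining bits are independent, and the latter keep the law
$P_d$. By property~1 the stars cover a fraction $\Oh(e^{-cK})$ of the checks,
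so the mean of $|u|/M$ is $d+\Oh(e^{-cK})$. This mean is continuous in $d$,
and we can fix $d$ within $K^{-5}$ of $\Dsh$ so that it equals $D_1$. The
variance of $|u|$ is at most $\lambda M$. By Chebyshev's inequality there is
then an integer $w=MD_1+o(N)$ such that
\begin{equation*}
  \Omega=\{u\in\Gamma:\ |u|=w\}\qquad\text{has}\qquad
  \mu(\Omega)\ge\frac1{2M+2}\ .
\end{equation*}
Since $|\Omega|/\binom Mw\ge P_d(\Omega)=\mu(\Omega)P_d(\Gamma)$,
eqs.~(\ref{eq:sphere}) and (\ref{eq:gamma}) give, for large $N$,
\begin{equation}
  \mZ\ge\exp\big(N\xi K^{-3}/2\big)\ .
  \label{eq:margin}
\end{equation}

To split the sum defining $Q$, let $L\le\lambda N$ be the number of regular
slots, and put
\begin{equation*}
  q(y)=\frac1L\sum_{i\ \text{regular}}p_i\,(-1)^{y_i}\ ,\qquad
  \mathcal N'=\Big\{y:\ |q(y)|>1-\frac1{2\sqrt K}\Big\}\ .
\end{equation*}
Regular degrees lie between $\lambda/2$ and $3\lambda/2$. Thus
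$L\ge3\lambda N/8$, and the squares of the coefficients of $q$ add up to at
most $3\lambda/(2L)\le4/N$, as required in (\ref{eq:gauss}). If
$y\in\mathcal N'$, one of the two values is carried by fewer than
$\lambda N/(4\sqrt K)$ regular slots, hence by fewer than $N/(2\sqrt K)$
regular variables. By property~1, $\mathcal N'\subseteq\mathcal N$.

\emph{Words outside $\mathcal N'$.} Condition on all the degrees and on the
slots filled by each rare variable. These data determine $\mathcal G$, $S$,
$\Omega$ and the function $q$, while the regular variables are still arranged
uniformly at random in the $L$ regular slots. For a given $y$, the regular
slots carrying the value $1$ thus form a uniform subset of size $L(1-q)/2$.
This is the law of $L$ independent bits of mean $(1-q)/2$, conditioned on
their most likely sum. We may drop this last conditioning at the price of a
factor $L+1$. The bits of $Ay$ then become independent, with bias $|q|^{k}$
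for a check with $k$ regular slots. By property~2 the biases add up to at most
$M|q|^{K/2}+Me^{-cK^2}$. Eqs.~(\ref{eq:far}) and (\ref{eq:gauss}) show that
the words outside $\mathcal N'$ contribute at most
\begin{equation}
  3(\lambda N+1)\exp\big(Me^{-cK^2}\big)
  \label{eq:farsum}
\end{equation}
to $\E[Q\,{\bf 1}_{\mathcal G}]$.

\emph{Words in $\mathcal N'$.} We use (\ref{eq:near}) with our conditioned law
$\mu$. The function $F(v)$ is a product, with a factor $B_d\le\beta$ for each
non-zero bit of $v$ outside the stars, and a factor $F_i$ for each star. On a
star of size $p$, every $s\in\{0,1\}^p$ satisfies
\begin{equation}
  F_i(s)+F_i(\bar s)\le\frac{\beta^{|s|}+\beta^{|\bar s|}}{1+\beta^p}\ .
  \label{eq:key}
\end{equation}
If $s$ or $\bar s$ is zero, both sides equal $1$, because a word and its
complement are never both stable. Otherwise the inequality holds term by term:
since $\beta^p\le e^{-cK}$, for $s\ne0$ we have
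\begin{equation*}
  F_i(s)\le\frac{B_d^{|s|}}{1-\eps_p(d)}
  \le\frac{1-1/(2K)}{1-\beta^p}\,\beta^{|s|}
  \le\frac{\beta^{|s|}}{1+\beta^p}\ .
\end{equation*}
Membership of $\mathcal N'$ does not depend on the variables of $S$. Summing
over these variables first, and applying (\ref{eq:key}) to each star, we find
\begin{equation}
  \sum_{y\in\mathcal N'}\omega(Ay)\le(2M+2)\,
  \prod_{i\in S}\frac1{1+\beta^{p_i}}\ \sum_{y\in\mathcal N}\beta^{|Ay|}\ .
\end{equation}
By (\ref{eq:stars}), the product cancels the leading factor $e^{N\xi}$ in
(\ref{eq:small}). The expectation on $\mathcal G$ of the left-hand side is
thus at most $\exp\{\Oh(N\xi K^{-4})+o(N)\}$, which is negligible compared
with (\ref{eq:margin}). The words in $\mathcal N'$ contribute $o(1)$ to
$\E[Q\,{\bf 1}_{\mathcal G}]$.

Together with (\ref{eq:farsum}) and Markov's inequality, this shows that
$\log Q\le Me^{-cK^2}+o(N)$ with high probability. Eq.~(\ref{eq:upper}) then
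gives $D\le D_1+e^{-cK^2/2}+o(1)$, which completes the proof of
(\ref{eq:gap}).

\emph{The value of $\eps$.} In a word of Poisson$(\lambda)$ length drawn from
$P_{\Dsh}$, the numbers of zeros and of ones are independent Poisson
variables, with means $\lambda Be^{z}/2$ and $\lambda Be^{-z}/2$. If $h$ is
their difference, then $\eps=\text{prob}(h<0)+\frac12\text{prob}(h=0)$, and
the mean of $e^{(i\phi-z)h}$ is $e^{-\lambda(1-B\cos\phi)}$. By Fourier
inversion,
\begin{equation}
  \eps=\int_{-\pi}^{\pi}\frac{d\phi}{2\pi}\,e^{-\lambda(1-B\cos\phi)}
  \Big(\frac12+\sum_{k\ge1}e^{-kz}\cos k\phi\Big)
  =\frac{\tanh z}{4\pi}\int_{-\pi}^{\pi}d\phi\,
  \frac{e^{-\lambda(1-B\cos\phi)}}{1-B\cos\phi}\ .
\end{equation}
The exponent has a unique, non-degenerate maximum at $\phi=0$, and Laplace's
method gives
\begin{equation}
  \eps=\frac{\tanh z\ e^{-K\Delta}}{2(1-B)\sqrt{2\pi\lambda B}}
  \left(1+\frac1{8\lambda B}-\frac1{2\lambda(1-B)}
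  +\Oh\Big(\frac1{K^2}\Big)\right)\ .
\end{equation}
In particular $\xi K^{-3}=\Oh(\eps K^{-5/2})$. Substituting into
(\ref{eq:gap}), with $\lambda=K\alpha$ and $B=1/\cosh z$, we obtain
(\ref{eq:main}). The theorem is proved.

\section{Conclusions}

For an unbiased memoryless source at a fixed rate, the distortion of the
optimally encoded PSC exceeds the Shannon value, at large $K$, by an amount of
exact order $K^{-1/2}e^{-K\Delta}$. Eq.~(\ref{eq:gap}) explains this loss.
Each variable wastes on average $\eps$ nats, where $\eps$ is the probability
that a majority vote among its checks fails at noise level $\Dsh$.

This also points to the likely origin of the different prefactor
in~\cite{cm}. When no cavity bias vanishes, the normalization of a cavity
field of degree $p$, at reweighting parameter $z$, is exactly
$2[(1+e^{-2z})/2]^p\,(1-\eps_p(\Dsh))$. The last factor is absent from the
final expansion in~\cite{cm}. It enters the free energy through a term
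multiplied by $(K-1)\alpha$, and so contributes at the same order
$\sqrt K\,e^{-K\Delta}$ as the correction retained there.

\end{document}
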